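# THE EXACT PATIENCE NEEDED FOR ROBUST REPUTATION PROTOCOLS IN ONLINE COMMUNITIES WITH WELL-INFORMED SELFISH USERS

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In a community where a service has benefit $b$ and cost $c$, the social norms of Zhang and van der Schaar make cooperation stochastically stable when the discount factor $\delta$ exceeds $2c/(b+c)$. Their users hold a fixed belief about one another, and they ask what happens under better beliefs. We determine what social norms can achieve when users respond to the strategies actually in use and occasionally experiment with threshold strategies. If $\delta<2c/(b+c)$, universal free-riding is the only long-term outcome of every irreducible norm, even a randomized one with exponentially many reputations. If $\delta>2c/(b+c)$, two reputations suffice for full cooperation. When experiments range over all strategies, the exact threshold is $3c/(b+2c)$. The lower bounds construct a path to free-riding by multiplicative weights. Without irreducibility, the exact thresholds are $2c/(b+2c)$ and $3c/(b+3c)$.

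## I. INTRODUCTION

Members of file-sharing and crowdsourcing communities seldom meet twice, so their incentive to serve has to come from third parties. A social norm provides this incentive by recording each user's conduct in a reputation [2]. Such norms can sustain cooperation in equilibrium despite report errors [3], and nonstationary ones can approach the social optimum [4]. However, universal free-riding is an equilibrium too, and the designer needs to know where adaptive users end up.

Zhang and van der Schaar [1] study this question through stochastic stability [5][6]. They consider a family of ladder-shaped norms with a social threshold $h$. The condition of their Theorem 2 is weakest at $h=1$, where it reads $\delta>2c/(b+c)$. That theorem assumes that users infer each other's behavior from reputations by a fixed rule. Beliefs that track actual behavior are examined in [1] by simulation and proposed for future research. It also remains open there whether norms outside the family can work with less patient users.

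Two lines of work are closely related. The first classifies the norms that resist rare deviants, from the leading eight [7] to exact conditions under noise [8]. For forward-looking learners and vanishing errors, Geng et al. [9] find that the leading eight are stable exactly when $\delta>c/b$. These are local conditions, which do not decide between cooperation and free-riding.

The second line studies long-term selection. The closest work is by Johnson, Levine and Pesendorfer [10], who consider overlapping generations of players consulting information systems. Gifts disappear when they are worth less than twice their cost, and are exchanged when they are worth more than four times their cost. We know of no matching bounds for the design of reputation schemes for long-lived users.

We prove such bounds, summarized in Table 1. We keep the game and the adaptation rule of [1], replace the fixed belief by the true service frequencies, and add rare experiments. Without experiments, users with such beliefs would never leave universal free-riding under any norm. A norm is *irreducible* if chance can turn any reputation profile into any other, as it can in [1].

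Table 1. The critical discount factor. Below it every norm in the class collapses; above it some norm in the class selects full cooperation.

| Class of norms | Threshold experiments | Arbitrary experiments |
|---|---|---|
| Irreducible, with $\ln(2\lvert\Theta\rvert)\ll N$ | $2c/(b+c)$ | $3c/(b+2c)$ |
| All | $2c/(b+2c)$ | $3c/(b+3c)$ |

Here $\Theta$ is the reputation set and $N$ is the population size. The main result is the lower bound in the first row. It shows that the constant which [1] obtains for one family under fixed beliefs is the limit for all irreducible norms under accurate beliefs. The lower bound $2c/(b+2c)$ is the counterpart of the factor two in [10], and its proof is elementary.

Section II sets up the model. Section III states and explains the results. Section IV evaluates them numerically, and Section V lists open questions. The longer proofs are in the appendices.

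## II. SYSTEM MODEL

*A. Network assumption*

There are $N$ users with a common discount factor $\delta\in(0,1)$. In each period, a uniformly random permutation without fixed points assigns one client to each user. The user, acting as a server, chooses $z\in\{0,1\}$. Service ($z=1$) costs the server $c>0$ and gives the client $b>c$. Refusal gives both of them zero. The client's report of $z$ is reversed with probability $\varepsilon\in(0,1/2)$.

*B. Social norms*

A norm has a finite ordered reputation set $\Theta$ and a possibly randomized reputation scheme $\tau$. A server of reputation $\theta$, whose client has reputation $\theta'$ and reports $z$, draws its next reputation from $\tau(\cdot\mid\theta,\theta',z)$. Any recommended social rule affects selfish users only through $\tau$, so we identify the norm with $(\Theta,\tau)$. Given the true action $z$, the next reputation has distribution

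$$\tau_\varepsilon(\cdot\mid\theta,\theta',z)=(1-\varepsilon)\tau(\cdot\mid\theta,\theta',z)+\varepsilon\tau(\cdot\mid\theta,\theta',1-z).$$

We write $\tau_\varepsilon V(\theta,\theta',z)$ for the mean of a function $V$ under this distribution.

**Definition 1 (Irreducible Norm).** A norm is irreducible if every reputation profile in $\Theta^N$ can be reached from every other by some finite sequence of matchings, reports and possible outcomes of $\tau$.

The norms of [1] are irreducible. In each period one report promotes the server and the other resets it to 0, so the reports can steer every user separately. Any norm becomes irreducible if reputations are redrawn uniformly with an arbitrarily small probability.

*C. Beliefs and adaptation*

A service strategy is a map $\sigma:\Theta\to\{0,1\}$ specifying which clients are served. The strategy $\sigma_D$ serves nobody. A *threshold strategy* is either $\sigma_D$ or a strategy that serves exactly the reputations at or above some level.

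Consider one user. Let $m$ be the reputation distribution of the other $N-1$ users, and let $q(\theta)$ be the fraction of them whose strategies serve reputation $\theta$. The user knows $(q,m)$ and, as in Appendix B of [1], treats its environment as unchanging. Its value function is the unique solution of

$$V(\theta)=bq(\theta)+\sum_{\theta'}m(\theta')f_\theta(\theta'),\qquad f_\theta(\theta')=\max_{z}\{-cz+\delta\,\tau_\varepsilon V(\theta,\theta',z)\}.\tag{1}$$

At reputation $\theta$, its *best response* serves $\theta'$ exactly when the *gain*

$$\delta\,[\tau_\varepsilon V(\theta,\theta',1)-\tau_\varepsilon V(\theta,\theta',0)]-c\tag{2}$$

is positive.

A state lists the reputation and strategy of every user. Each period has three stages, and all random draws are independent.

1. Each user *experiments* with probability $\nu\in(0,1/2)$, replacing its strategy by a uniform draw from a set $\Gamma_k$.
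2. Each user *adapts* with probability $\gamma\in(0,1)$. The adapting users simultaneously switch to their best responses, and the others keep their strategies.
3. Users are matched, play their strategies, and receive new reputations.

We treat two cases, indexed by $k\in\{2,3\}$. The set $\Gamma_2$ consists of the threshold strategies, which form the action set used in [1]. The set $\Gamma_3$ consists of all strategies. Best responses are unrestricted in both cases.

*D. Stochastic stability and the design problem*

The state is a finite Markov chain. The limits below are required to hold for every choice of its stationary distributions.

**Definition 2 (Collapse and Selection).** A norm *collapses* if, for every $\varepsilon$, the stationary probability that all users play $\sigma_D$ tends to 1 as $\nu\to0$. It *selects cooperation* if the stationary probability that a request is served tends to 1 as first $\nu\to0$ and then $\varepsilon\to0$.

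The long-term social welfare per user is 0 in the first case and takes its maximum value $b-c$ in the second. The designer seeks a norm that selects cooperation.

## III. USERS' BEST RESPONSES AND THE LIMITS OF PROTOCOL DESIGN

*A. The structure of best responses*

Reputations matter only to the extent that they are treated differently. We call $u=\max q-\min q$ the *spread* of $q$, and define

$$p=\frac{c}{\delta b},\qquad x=\frac{(1-\delta)c}{\delta b}.\tag{3}$$

Roughly, a spread of $x$ is needed to induce one service, and a spread of $p$ is needed to induce a service in every period.

**Lemma 1.** Under any norm, if $u<x$ then the best response is $\sigma_D$.

*Proof*: Subtracting a constant from $q$ shifts $V$ by a constant and leaves (2) unchanged. We may thus assume $0\le q\le u$, which gives $0\le V\le bu/(1-\delta)$. Every gain is then at most $\delta bu/(1-\delta)-c<0$. ■

When $x<u<p$, a norm can still induce service by offering long-lasting privileges. The next lemma limits this device. A user who already holds the most valuable reputation has nothing better to earn, and serves at most about a fraction $u/p$ of its clients. Put

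$$\xi=\frac{2}{p(1-\delta)^2}\sqrt{\frac{\ln(2|\Theta|)}{N-1}}.$$

**Lemma 2.** Fix any norm, any $q:\Theta\to[0,1]$ with spread $u$, and any distribution $\pi$ on $\Theta$. There are a reputation $\theta$ and an empirical distribution $m$ of $N-1$ reputations such that the best response $\sigma$ to $(q,m)$ at reputation $\theta$ satisfies

$$\sum_{\theta'}\pi(\theta')\sigma(\theta')\le \frac up+\xi .$$

*Proof*: See Appendix A. ■

*B. Long-term evolution and the exact threshold*

We compare outcomes by counting experiments. The following lemma is a form of Ellison's radius–coradius theorem [11], and we include a proof for completeness.

**Lemma 3.** Fix a norm, $N$ and $\varepsilon$. Let $X$ be a set of states that is preserved by each stage and can be reached from every state. Let $\Sigma$ be a set of strategies, and let $A$ consist of the states of $X$ in which all strategies lie in $\Sigma$. Suppose that, for some integers $0\le r<R$:

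(i) in every state of $X$ in which fewer than $R$ users have strategies outside $\Sigma$, all best responses lie in $\Sigma$;

(ii) from every state of $X$, some path of positive probability reaches $A$ with at most $r$ experiments.

Then the stationary probability of $A$ tends to 1 as $\nu\to0$.

*Proof*: See Appendix B. ■

Take $X$ to be all states and $\Sigma=\{\sigma_D\}$. By Lemma 1, condition (i) holds with

$$R_D=\lceil x(N-1)\rceil.\tag{4}$$

Hence *a norm collapses whenever universal free-riding can be reached from every state with fewer than $R_D$ experiments*. Define

$$\delta_k=\frac{kc}{b+(k-1)c},\qquad\text{so that}\qquad \delta<\delta_k\iff\frac{1-p}{k-1}<x.\tag{5}$$

**Theorem 1.** Let $\delta<\delta_k$. There is a constant $C$, depending only on $b,c,\delta,k$, such that every irreducible norm with $N\ge C\ln(2|\Theta|)$ collapses.

*Proof*: See Appendix C. ■

The proof first spends slightly more than $(1-p)N/(k-1)$ experiments to push the spread below $p$. The rest of the path uses no experiments. Lemma 2 lets us make the next adapting user refuse part of any chosen group of reputations. The difficulty is that this user may begin to serve other reputations, which could restore the spread.

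We therefore let users adapt one at a time, and choose $\pi$ to emphasize the reputations that the new strategies have served most. This is the multiplicative weights method [12], used in the manner of Blackwell's approachability theorem [13]. Each pass through the population shrinks the bound on the spread by a constant factor, until Lemma 1 applies.

For the converse we use the "Staying" rule of the indirect reciprocity literature [7][14], with a random amnesty added.

**Definition 3 (Two-Reputation Norm).** Let $\Theta=\{0,1\}$ and $\eta\in(0,1)$. With probability $\eta$, the server receives an *amnesty* and gets reputation 1. Otherwise its reputation is unchanged if the client has reputation 0, and is set to the report $z$ if the client has reputation 1.

This norm is irreducible: after an amnesty for everyone, the next reports can produce any profile.

**Theorem 2.** Let $\delta>\delta_k$. For all sufficiently small $\eta$ and sufficiently large $N$, the two-reputation norm selects cooperation.

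*Proof*: See Appendix D. ■

The ladder norms of [1] cannot be used for this converse. They require a user of reputation 0 to serve everybody, so that user's gain does not depend on the client. If all users adapt while holding reputation 0, the spread becomes zero, and one more round of adaptation gives $\sigma_D$. Thus, in the present model, those norms collapse for every $\delta$. This does not contradict [1], whose beliefs and perturbations are different.

*C. Norms that are not irreducible*

Define

$$\delta_k'=\frac{kc}{b+kc},\qquad\text{so that}\qquad \delta<\delta_k'\iff\frac{1-x}{k-1}<x.\tag{6}$$

**Theorem 3.** (a) If $\delta<\delta_k'$, every norm collapses once $N$ exceeds a constant depending only on $b,c,\delta,k$.

(b) If $\delta>\delta_k'$, there is a norm with five reputations that selects cooperation for all sufficiently large $N$.

*Proof*: See Appendix E. ■

Since $\delta_k'<\delta_k$, irreducibility cannot be dropped from Theorem 1. The norm in (b) advertises a prize that always appears to be two services away but is never awarded in the long term. It relies on users treating the current reputation distribution as permanent. Its role is to show that the bound in (a) is exact, and we do not propose it for deployment.

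## IV. NUMERICAL ILLUSTRATION

Table 2 evaluates (5) and (6); it involves no simulation.

Table 2. Critical discount factors.

| $b/c$ | $c/b$ | $\delta_2$ | $\delta_3$ | $\delta_2'$ | $\delta_3'$ |
|---|---|---|---|---|---|
| 2 | 1/2 | 2/3 | 3/4 | 1/2 | 3/5 |
| 3 | 1/3 | 1/2 | 3/5 | 2/5 | 1/2 |
| 10 | 1/10 | 2/11 | 1/4 | 1/6 | 3/13 |

As $b/c$ grows, selection requires asymptotically $k$ times the discount factor $c/b$ that suffices for local stability.

For an example, take $b=3$, $c=1$, $\delta=0.45$ and $k=2$. Since $\delta>c/b$, cooperation can be an equilibrium. Leaving free-riding requires experiments by about $11/27$ of the users. The elementary argument of Theorem 3(a) destroys cooperation with about $16/27$ of the users, and so gives no conclusion. Theorem 1 destroys it with just over $7/27$, and therefore rules out the irreducible norms.

## V. CONCLUSION AND FUTURE RESEARCH

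We have found the discount factor at which a designer can first make cooperation the long-term outcome among users with accurate beliefs about current behavior. Among irreducible norms, two reputations already attain it.

Three questions remain. First, we do not decide the cases in which $\delta$ equals a threshold. Second, stochastic stability takes $\nu\to0$ at fixed $N$, and the paths in Theorem 1 use very unlikely rearrangements of reputations. Our results therefore do not describe moderate horizons. Third, users who estimate $q$ from a few transactions, or who forecast changes in $m$, may give rise to different thresholds.

## APPENDIX A: PROOF OF LEMMA 2

As in Lemma 1, assume $0\le q\le u$. Let $V$ and $f_\theta$ solve (1) with $\pi$ in place of $m$. Each $f_\theta$ takes values in $[0,b/(1-\delta)]$.

Put $t=\sqrt{\ln(2|\Theta|)/(N-1)}$, and let $m$ be the empirical distribution of $N-1$ independent draws from $\pi$. For each $\theta$, Hoeffding's inequality gives

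$$\Pr\left[\,|(m-\pi)\cdot f_\theta|>\frac{tb}{1-\delta}\right]\le2\exp(-2(N-1)t^2)=\frac1{2|\Theta|^2}.$$

By the union bound, we can fix an $m$ for which none of these events occurs. Let $\hat V\ge0$ solve (1) for $(q,m)$. The Bellman operator for $(q,m)$ is a $\delta$-contraction and moves $V$ by at most $tb/(1-\delta)$. Hence

$$\|\hat V-V\|_\infty\le\Delta:=\frac{tb}{(1-\delta)^2}.$$

Choose $\theta$ to maximize $V$. Let $\sigma$ be the best response to $(q,m)$ at $\theta$, and put $s=\pi\cdot\sigma$. We may assume $s>0$. Since $\sigma(\theta')$ attains the maximum in (1) for $\hat V$,

$$f_\theta(\theta')\le-c\sigma(\theta')+\delta\,\tau_\varepsilon\hat V(\theta,\theta',\sigma(\theta'))+\delta\Delta\le-c\sigma(\theta')+\delta V(\theta)+2\delta\Delta .$$

Averaging over $\pi$ in (1) gives

$$(1-\delta)V(\theta)\le bu-cs+2\delta\Delta.\tag{7}$$

Because $s>0$, some gain is positive, so $\delta\max\hat V>c$. As $s\le1$, it follows that $V(\theta)\ge cs/\delta-\Delta$. Substituting this into (7) yields $cs/\delta\le bu+2\Delta$, which is $s\le u/p+\xi$. ■

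## APPENDIX B: PROOF OF LEMMA 3

Every stationary distribution $\omega$ is supported on $X$. Call a user *deviant* if its strategy is outside $\Sigma$. For $1\le j\le R$, let $S_j$ be the set of states of $X$ with at least $j$ deviants.

*A. Leaving $A$*

Start the chain in $A$. Call a user *marked* in period $t$ if it experimented in some period $t'\le t$ and did not adapt in periods $t',\dots,t-1$. In a given period, users are marked independently, each with probability at most $\nu/\gamma$.

As long as fewer than $j$ users have been marked in each period, condition (i) and induction show that every deviant is marked. Thus the probability of visiting $S_j$ within $n$ periods is at most $n\rho_j$, where $\rho_j=2^N(\nu/\gamma)^j$.

*B. Bounding the stationary distribution*

Let $S\subseteq S_j$. Suppose that, from each state of $S$, the chain is in $A$ after exactly $T\ge1$ periods with probability at least $a$. Put $n=\lfloor1/(2\rho_j)\rfloor$.

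In the stationary chain, let $E_t$ be the event that the state is in $S$ at time $t$ and outside $S_j$ at times $t+T,\dots,t+T+n$. Part A gives $\Pr[E_t]\ge\omega(S)a/2$. The events $E_0,E_T,\dots,E_{\lfloor n/T\rfloor T}$ are pairwise disjoint, and there are at least $(n+1)/T>1/(2\rho_jT)$ of them. Therefore

$$\omega(S)\le4T\rho_j/a.\tag{8}$$

First take $j=R$ and $S=S_R$. Pad the paths in (ii) to a common length with periods in which no strategy changes. Then $a$ can be taken to be a positive constant times $\nu^r$, so $\omega(S_R)=O(\nu^{R-r})$.

Next take $j=1$ and $S=S_1\setminus S_R$. By (i), the chain enters $A$ if nobody experiments and everybody adapts. Thus (8) applies with $T=1$ and $a=(\gamma/2)^N$, giving $\omega(S)=O(\nu)$. Together, these bounds give $\omega(S_1)\to0$. ■

## APPENDIX C: PROOF OF THEOREM 1

*A. Constants*

By (5), we can choose $y$ with

$$\max\Big\{0,\frac{1-p}{k-1}\Big\}<y<\min\Big\{x,\frac1{k-1}\Big\}.$$

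Then $w=1-(k-1)y$ satisfies $0<w<p$. Choose $\lambda_0$, $\lambda$, $\beta>0$ and a positive integer $M$ such that

$$w/p<\lambda_0<\lambda<1,\qquad(\exp\beta-1)\lambda_0\le\beta\lambda,\qquad\lambda^M<x/2 .$$

These constants depend only on $b,c,\delta,k$. Put

$$r=\lceil yN\rceil,\qquad n=N-(k-1)r\le wN,\qquad D=\frac{\ln|\Theta|}{\beta}.$$

If $N\ge C\ln(2|\Theta|)$ with $C$ large enough, then $r<R_D$, $n\ge1$, and

$$\frac{2D}{p(N-1)}+\xi\le\Big(\lambda_0-\frac wp\Big)\lambda^M,\qquad\frac{D+1}{N-1}\le\frac x2.\tag{9}$$

It suffices to reach universal free-riding from an arbitrary state with $r$ experiments.

*B. The experiments*

If $k=2$, let $r$ users experiment to $\sigma_D$, and call them *frozen*. If $k=3$, choose $r$ disjoint pairs of users. In each pair, let one user experiment to $1-\sigma$, where $\sigma$ is its partner's strategy, and call both users frozen.

In either case, every reputation is served by the same number of frozen users. Frozen users do not adapt until Part D, which has positive probability because $\gamma<1$. The other $n$ users are *active*. No further experiments occur.

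Since $0<\varepsilon<1/2$, either report can follow either action. Irreducibility therefore allows us, at any time, to move to any reputation profile with positive probability while no strategy changes.

*C. Shrinking the spread*

Consider the following property of the strategy profile.

$(I_t)$ The active users can be listed so that, for every $0\le j\le n$ and every $\theta$, at most $j\lambda^t+D$ of the first $j$ users serve $\theta$.

Property $(I_0)$ always holds. Suppose $(I_t)$ holds with $t<M$. We let the active users adapt once each, one at a time, in the *reverse* order of the list. Let $A_j(\theta)$ count how many of the first $j$ new strategies serve $\theta$, and put

$$\Phi_j=\sum_\theta\exp(\beta A_j(\theta)).$$

We arrange inductively that

$$\Phi_j\le|\Theta|\exp(j\beta\lambda^{t+1}),\quad\text{and hence}\quad A_j(\theta)\le j\lambda^{t+1}+D\ \text{ for all }\theta.\tag{10}$$

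This holds for $j=0$. Suppose it holds for some $j<n$, and consider the next user to adapt. The other active users are the first $n-j-1$ users of the old list and the $j$ users who have just adapted. By $(I_t)$ and (10), at most $(n-1)\lambda^t+2D$ of them serve any given reputation. The frozen users contribute a constant. Since $(n-1)/(N-1)\le w$, the function $q$ faced by this user has spread

$$u\le w\lambda^t+\frac{2D}{N-1}.$$

Apply Lemma 2 to this $q$ and to $\pi(\theta)=\exp(\beta A_j(\theta))/\Phi_j$. Move to a profile in which this user has the reputation supplied by the lemma and the other users have distribution $m$. This does not change $q$, which depends only on strategies. Now let this user alone adapt. By (9), its new strategy $\sigma$ satisfies

$$\pi\cdot\sigma\le u/p+\xi\le\lambda_0\lambda^t .$$

Consequently,

$$\Phi_{j+1}=\Phi_j\,[\,1+(\exp\beta-1)\,\pi\cdot\sigma\,]\le\Phi_j\exp(\beta\lambda^{t+1}),$$

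which proves (10) for $j+1$. Listing the active users in the order in which they adapted gives $(I_{t+1})$.

*D. Conclusion*

After $M$ passes, at most $n\lambda^M+D$ active users serve any given reputation. Excluding one user changes each count by at most 1. Since $n\le N-1$, every user, frozen or active, faces a spread of at most

$$\frac{n\lambda^M+D+1}{N-1}<x .$$

Let everybody adapt. By Lemma 1, all choose $\sigma_D$. The path has used $r<R_D$ experiments, so the norm collapses. ■

## APPENDIX D: PROOF OF THEOREM 2

*A. Two general observations*

Both observations will also be used in Appendix E.

*1) Small perturbations.* Call the scheme with $\eta=\varepsilon=0$ *ideal*. The actual kernel $\tau_\varepsilon$ is within total variation distance $\rho=\eta+\varepsilon$ of the ideal one. All values lie in $[0,b/(1-\delta)]$, so by contraction the two value functions differ by at most $\delta\rho b/(1-\delta)^2$. The gains (2) then differ by at most $2\rho b/(1-\delta)^2$.

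This bound is uniform in $q$, $m$ and $N$. Hence ideal gains that are bounded below by a positive constant remain positive for small $\eta$ and $\varepsilon$.

*2) The limit $\varepsilon\to0$.* Fix the norm and $N$. Suppose Lemma 3 applies with the same $A$ for all small $\varepsilon$. Suppose also that a fixed set $Y\subseteq A$ has the following properties for all small $\varepsilon$, along paths without experiments or reversed reports:

- $Y$ can be reached from every state of $A$;
- $Y$ cannot be left;
- all requests are served in periods starting in $Y$.

Then the norm selects cooperation.

To see this, for each $\varepsilon$ take any limit point $\omega^\varepsilon$ of stationary distributions as $\nu\to0$. It is supported on $A$ and is stationary for the chain without experiments. There are only finitely many possible best-response maps on the state space. So every sequence $\varepsilon\to0$ has a subsequence along which this map is constant and $\omega^\varepsilon$ converges.

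The limit is stationary for the chain that uses this map and has no experiments or reversed reports. In that chain, the states of $A\setminus Y$ are transient. The limit is therefore supported on $Y$, as required.

*B. The gains*

An action toward a client of reputation 0 has no effect on reputations, so no best response serves 0. Put $v=q(1)-q(0)$. In the ideal scheme, (1) gives

$$V(1)-V(0)=bv+\delta m(0)\,[V(1)-V(0)].$$

At either reputation, the ideal gain from serving reputation 1 is thus

$$\frac{\delta bv}{1-\delta m(0)}-c.\tag{11}$$

It is at least $c(v/p-1)$ when $v\ge0$, and it equals $c(v/x-1)$ when $m(0)=1$.

*C. Applying Lemma 3*

Let $\sigma^*$ serve exactly reputation 1, and put $\Sigma=\{\sigma^*\}$. If $k=3$, let $X$ be all states. If $k=2$, let $X$ be the states in which every strategy satisfies $\sigma(1)\ge\sigma(0)$. This set is preserved by each stage and is entered when everybody adapts.

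Since $\delta>\delta_k$, we can choose $x<y<y'<(1-p)/(k-1)$. Put $r=\lceil yN\rceil+1$ and $R=\lceil y'(N-1)\rceil$. For large $N$ we have $r<R\le N$.

For condition (i), note that $\sigma(1)-\sigma(0)$ equals 1 for $\sigma^*$ and is at least $2-k$ for every strategy occurring in $X$. With fewer than $R$ deviants, every user faces $v\ge1-(k-1)y'>p$. By (11) and Observation 1, its best response is $\sigma^*$.

For condition (ii), use three periods.

1. Everybody adapts and receives an amnesty. Now nobody serves reputation 0.
2. No strategy changes, all reports are 0, and there is no amnesty. Now all reputations are 0.
3. Exactly $r$ users experiment to $\sigma^*$, and everybody adapts. Each user faces $m(0)=1$ and $v\ge(r-1)/(N-1)\ge y>x$, so each chooses $\sigma^*$.

Finally, let $Y$ consist of the state in which all users have reputation 1 and play $\sigma^*$. An amnesty for everyone reaches it from $A$. Without experiments or reversed reports it persists, and all requests are served. Observation 2 completes the proof. ■

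## APPENDIX E: PROOF OF THEOREM 3

*A. The lower bound*

By (6), choose $y$ with

$$\max\Big\{0,\frac{1-x}{k-1}\Big\}<y<\min\Big\{x,\frac1{k-1}\Big\}.$$

Then $w=1-(k-1)y<x$. Perform $r=\lceil yN\rceil$ experiments as in Appendix C, Part B. Every user now faces a spread of at most $(wN+1)/(N-1)$. For large $N$, independently of the norm, this is less than $x$ and $r<R_D$. When everybody adapts, all choose $\sigma_D$. This proves (a).

*B. The five-reputation norm*

The reputations are $B_0<B_1<G_0<G_1<P$. We call the subscript the *date*, and $P$ the *prize*. Let $d=1-e$ if the server has date $e$, and let $d=0$ if the server holds $P$. With probability $\eta$, the server receives an amnesty and gets $G_d$. Otherwise Table 3 applies.

Table 3. The server's next reputation. A double entry gives the outcomes for reports 1 and 0, in that order.

| Server | Client $B_0$ or $B_1$ | Client $G_e$ | Client $G_{1-e}$ | Client $P$ |
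|---|---|---|---|---|
| $B_e$ | $B_d$ | $B_d$ | $B_d$ | $P$ / $B_d$ |
| $G_e$ | $G_d$ | $G_d$ / $B_d$ | $P$ / $B_d$ | $P$ / $B_d$ |
| $P$ | $P$ | $P$ | $P$ | $P$ / $B_d$ |

Actions toward $B_0$ and $B_1$ have no effect, so no best response serves them.

Let $X$ be the states in which nobody holds $P$ and all dates agree. If $k=2$, also require that every strategy satisfy $\sigma(P)\ge\max_e\sigma(B_e)$. Each stage preserves $X$.

To reach $X$, first let everybody adapt, which establishes the condition on strategies. If nobody holds $P$ but the dates differ, give everyone an amnesty. Then match the users along one $N$-cycle, with all reports 1 and no amnesty; this creates a holder of $P$. If anybody holds $P$, repeating such a period $N$ times gives $P$ to everybody. An amnesty for everyone then gives all users $G_0$. Thus $X$ can be reached from every state.

*C. Applying Lemma 3*

Let $\Sigma$ consist of the strategies that serve $P$ and refuse $B_0$ and $B_1$. Put $v=q(P)-\max_eq(B_e)$. In $X$ we have $m(P)=0$, so the ideal values satisfy

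$$V(P)=\frac{bq(P)}{1-\delta},\qquad V(B_d)\le\frac{b\max_eq(B_e)}{1-\delta}.$$

The ideal gain from serving $P$ is therefore at least $c(v/x-1)$.

Since $\delta>\delta_k'$, we can choose $x<y<y'<(1-x)/(k-1)$. Again put $r=\lceil yN\rceil+1$ and $R=\lceil y'(N-1)\rceil$, so that $r<R\le N$ for large $N$. With fewer than $R$ deviants, every user faces $v\ge1-(k-1)y'>x$. By Observation 1, condition (i) holds for small $\eta$ and $\varepsilon$.

For condition (ii), let everybody adapt, so that nobody serves $B_0$ or $B_1$. In the next period, let $r$ users experiment to the threshold strategy $\sigma^*$ that serves $G_0$, $G_1$ and $P$. Every user then faces $v\ge y>x$. When everybody adapts, all strategies lie in $\Sigma$.

*D. Reaching full cooperation*

Put $\Lambda=b/(1-\delta)$. Since $x<1/k$, we have $\delta\Lambda=c/x>2c$.

Consider a state of $A$ in which everybody holds $G_e$. The ideal values are $V(P)=\Lambda$ and $V(B_0)=V(B_1)=0$. The ideal gain from serving $G_{1-e}$ is thus $\delta\Lambda-c>0$.

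If in addition $q(G_{1-e})=1$, then

$$V(G_{1-e})=b-c+\delta\Lambda=\Lambda-c .$$

In that case the ideal gain from serving $G_e$ is $\delta(\Lambda-c)-c>(1-\delta)c$, and the best response is $\sigma^*$. By Observation 1, these conclusions persist for small $\eta$ and $\varepsilon$.

Let $Y$ consist of the two states in which everybody plays $\sigma^*$ and holds the same reputation $G_0$ or $G_1$. Without experiments or reversed reports, $Y$ cannot be left and all requests are served. To reach $Y$ from $A$, give everybody an amnesty in each of the following four periods.

1. Nobody adapts. Afterwards everybody holds $G_e$ for some $e$.
2. Everybody adapts, and so becomes willing to serve $G_{1-e}$.
3. Nobody adapts. Afterwards everybody holds $G_e$ again.
4. Everybody adapts. Since $q(G_{1-e})=1$, all choose $\sigma^*$.

Observation 2 now proves (b). ■
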